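# Relaxed Stochastic Proximal Iteration: The Non-Asymptotic Price of the Cayley Operator

Claude

*Autonomous unpublished manuscript*

## Abstract

Ryu and Boyd suggested replacing the proximal mapping $T$ in stochastic proximal iteration (SPI) with the Cayley operator $2T-I$. We determine, up to absolute constants, the worst-case mean squared error of this method and of every relaxation $I+\lambda_k(T-I)$ with $0\le\lambda_k\le2$. Step sizes and averaging weights are optimized, but must be independent of the samples. The problems have restricted strong convexity matrices bounded by $2\mu I$ with mean at least $\mu I$, noise level $\sigma$ at the solution, and a starting point within $\sigma/\mu$ of it.

In units of $\sigma^2/\mu^2$, the error after $N$ steps is of order $1/(1+\sum_k\lambda_k(2-\lambda_k))$. Thus SPI attains $1/N$, while the Cayley iteration has no uniform rate of convergence. If the functions also have $\kappa\mu$-Lipschitz gradients, the error of the Cayley iteration is of order $\min\{1,1/N+\kappa/N^2\}$ for nonincreasing step sizes. It drops to order $\min\{1,\log(2+\kappa/N)/N\}$ when random, non-monotone step sizes are allowed.

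## 1 Introduction

Suppose we wish to minimize $F=\mathbf Ef_k$ from independent random convex functions $f_1,\dots,f_N$. Stochastic proximal iteration (SPI) applies the proximal mapping of each function in turn. Ryu and Boyd [RB] showed that it has the asymptotic rate of stochastic gradient descent (SGD), and that it stays stable at step sizes where SGD does not.

They closed by proposing, as a relative of Polyak–Ruppert averaging, the *Cayley iteration*
$$x_k=2T_{\alpha_kf_k}x_{k-1}-x_{k-1}.$$
The proposal is natural. The Cayley operator costs the same as the proximal mapping, and it is also nonexpansive, so their stability theorem carries over with the noise level doubled. Can the Cayley operator, or some other amount of relaxation, improve on SPI?

We show that it cannot improve the worst-case order, and we determine how much is lost. On the problem class of Section 2, with step sizes and averaging weights independent of the samples, a step with relaxation $\lambda$ is worth about $\lambda(2-\lambda)$ samples. In the worst case, Cayley steps are worth none. Section 3 explains the mechanism, and Section 4 states the result.

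Smoothness repairs part of the loss, as we show in Section 5. The table gives the order of the best worst-case error, in units of $\sigma^2/\mu^2$.

| Method | No smoothness bound | $\kappa\mu$-Lipschitz gradients |
|---|---|---|
| SPI | $1/N$ | $1/N$ |
| Cayley, nonincreasing step sizes | $1$ | $\min\{1,\ 1/N+\kappa/N^2\}$ |
| Cayley, arbitrary (possibly random) step sizes | $1$ | $\min\{1,\ \log(2+\kappa/N)/N\}$ |

Section 6 lists some questions that remain.

**Note.** The main text outlines the arguments. Complete proofs are in the lettered appendices.

## 2 Problem Setup and Algorithms

### 2.1 Notation and Terminology

Functions are closed, proper, and convex, and random objects are assumed measurable. For $\alpha>0$ let
$$T_{\alpha f}x=\operatorname*{arg\,min}_y\left\{\alpha f(y)+\tfrac12\|y-x\|^2\right\},$$
and let $T_{0f}=I$. The indicator $\iota_S$ is zero on $S$ and $\infty$ elsewhere. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if also $b\lesssim a$.

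### 2.2 The Problem Class

Fix $\mu,\sigma>0$. A problem in $\mathcal P_\infty$ consists of points $x_0,x^\star\in\mathbf R^n$, for any $n$, and i.i.d. triples $(f_k,M_k,\zeta_k)$ such that:

- $f_k(x)-\frac12x^TM_kx$ is convex, with $0\preceq M_k\preceq2\mu I$ and $\mathbf EM_k\succeq\mu I$;
- $\zeta_k\in\partial f_k(x^\star)$, with $\mathbf E\zeta_k=0$ and $\mathbf E\|\zeta_k\|^2\le\sigma^2$;
- $\|x_0-x^\star\|\le\sigma/\mu$.

These conditions make $x^\star$ the unique minimizer of $F$. For $1\le\kappa<\infty$, the subclass $\mathcal P_\kappa$ also requires each $f_k$ to be finite with a $\kappa\mu$-Lipschitz gradient.

The first condition is a quantitative form of the restricted strong convexity of [RB]. It holds whenever every $f_k$ is $\mu$-strongly convex. In the differentiable case, $\zeta_k=\nabla f_k(x^\star)$, as in [RB]. The third condition places the start at the scale of the noise dominated region of [RB, Theorem 7]. We ask how well a method proceeds from there.

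### 2.3 Relaxed Stochastic Proximal Iteration

Fix $N\ge1$ and relaxations $\lambda_1,\dots,\lambda_N\in[0,2]$. We study
$$x_k=x_{k-1}+\lambda_k\left(T_{\alpha_kf_k}x_{k-1}-x_{k-1}\right),\qquad \hat x=\sum_{k=0}^N\beta_kx_k.\tag{1}$$
SPI is the case $\lambda_k=1$, and the Cayley iteration is the case $\lambda_k=2$.

A *schedule* consists of step sizes $\alpha_k\ge0$ and weights $\beta_k\ge0$ that sum to one. It may be random and may depend on $N,\mu,\sigma,\kappa$ and the relaxations, but it must be independent of the sampled functions. The possible outputs include the last iterate and Polyak–Ruppert averages. When $\lambda_k\ge1$, they also include all averages of the proximal points $T_{\alpha_kf_k}x_{k-1}$. Define
$$\mathcal E_\kappa=\inf_{\text{schedules}}\ \sup_{\mathcal P_\kappa}\ \frac{\mu^2}{\sigma^2}\,\mathbf E\|\hat x-x^\star\|^2 .$$
We write $\mathcal E^\downarrow_\kappa$ when the step sizes must be nonincreasing. This covers both choices considered in [RB], namely $\alpha_k=\alpha$ and $\alpha_k=C/k$.

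For $\lambda_k=1$, rates of order $1/N$ without smoothness are known, in some statements up to a logarithm [AD19, KJ22, RSD24]. The first row of the table is included for comparison. Our upper bounds use the same device as these works, which is to compare the iterate with $x^\star$ through the subgradient $\zeta_k$. SPI can also be analyzed as SGD on Moreau envelopes [CKPG25].

Deterministic relaxed proximal iteration is classical [EB92]. The sum $\sum_k\lambda_k(2-\lambda_k)$ is familiar from the theory of Krasnosel'skiĭ–Mann iterations, where it controls the fixed-point residual of a single operator [CSV14]. Residual bounds for a fixed nonexpansive map observed with noise appear in [TCS26]. In (1), the operator changes with $\alpha_k$, and its mean need not fix $x^\star$.

The closest positive result for random Cayley operators is due to Steinerberger [Ste21]. He showed that averaging random reflections in hyperplanes solves a nonsingular linear system. We know of no earlier lower bound for (1) that captures the dependence on the relaxations.

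## 3 Analysis Preliminaries

### 3.1 What a Relaxed Step Dissipates

Translate so that $x^\star=0$, and consider one step from $x$ to $x^+$. Put
$$h(v)=f(v)-f(0)-\langle\zeta,v\rangle,\qquad y=T_{\alpha f}x,\qquad w=x-y-\alpha\zeta .$$
For $\alpha>0$ we have $w\in\alpha\partial h(y)$. Restricted strong convexity gives
$$h(v)\ge\tfrac12v^TMv,\qquad \langle w,y\rangle\ge\alpha y^TMy.\tag{2}$$
Expanding $x^+=x-\lambda(x-y)$ and using $\langle x-y,y\rangle=\langle w,y\rangle+\alpha\langle\zeta,y\rangle$, we get
$$\|x^+\|^2=\|x\|^2-\lambda(2-\lambda)\|x-y\|^2-2\lambda\langle w,y\rangle-2\lambda\alpha\langle\zeta,x\rangle+2\lambda\alpha\langle\zeta,x-y\rangle.\tag{3}$$
The term $\langle\zeta,x\rangle$ has mean zero, but $\langle\zeta,x-y\rangle$ need not. Without smoothness, we absorb it into $\lambda(2-\lambda)\|x-y\|^2$. This is impossible at $\lambda=2$, and the next example shows that the difficulty is real.

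### 3.2 A Reflection Can Be Undone

**Example 1.** *Averaged Cayley iterates can converge to the wrong point.*

Let $0<p<1$. On $\mathbf R$, take the strongly convex functions
$$f=\tfrac12x^2+\iota_{[-1,1]}\ \text{ with probability }1-p,\qquad f=\iota_{\{1\}}\ \text{ with probability }p.$$
The solution is $x^\star=1$. Start the Cayley iteration at $0$, with any step sizes in $(0,1]$.

The first function fixes $0$, and the second sends $0$ to $2$. At $x=2$, both functions have proximal point $1$, so both send $2$ back to $0$. The iterates therefore form a Markov chain on $\{0,2\}$ that does not depend on the step sizes. Their running average converges almost surely to $2p/(1+p)<1$.

Only the second function says where the solution is, and the next step always erases its effect.

## 4 Analysis Without Smoothness

### 4.1 The Effective Number of Samples

**Theorem 1.** *Let $\lambda_1,\dots,\lambda_N\in[0,2]$ and $B=\sum_{k=1}^N\lambda_k(2-\lambda_k)$. Then*
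$$\mathcal E_\infty\asymp\frac1{1+B}.$$
*The upper bound is attained by the last iterate with deterministic step sizes. The lower bound holds on problems in $\mathbf R^2$ with three finite functions. Their gradients are Lipschitz, with a constant that depends on the schedule's distribution.*

For instance, suppose $J$ of the steps are proximal steps and the rest are Cayley steps. The error is then of order $1/(1+J)$, however large $N$ is and wherever the $J$ steps are placed.

The lower bound also holds for strongly convex functions, provided the step sizes are capped.

**Proposition 1.** *Suppose $\alpha_k\le1/\mu$ for all $k$. There is a problem in $\mathcal P_\infty$ on $\mathbf R$, with two extended-valued $\mu$-strongly convex functions, on which*
$$\mathbf E|\hat x-x^\star|^2\ge\frac{\sigma^2}{80\mu^2(1+B)}.$$

### 4.2 Proof Outline and Remarks

For the upper bound we take $\alpha_k$ proportional to $2-\lambda_k$ in (3). Both the contraction and the noise then carry the factor $\lambda_k(2-\lambda_k)$.

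For the lower bound we refine Example 1. Reflections in $-1$, $0$, and $1$ all preserve the distance to the even integers. The starting point is an even integer, while the solution is far from every even integer. A relaxed projection changes this distance by at most $\min\{\lambda,2-\lambda\}$ times the length of the projection, and that length has mean $O(p)$.

The expected displacement from the start is therefore $O(p(1+B))$. The noise variance is $O(1/p)$. We take $p$ to be a small multiple of $1/(1+B)$ and rescale.

Bounded extrapolation does not help. If signed weights with $\sum_k|\beta_k|\le W$ are allowed, replacing $p$ by $p/W$ in the proof gives a lower bound of order $1/(W(1+B))$.

## 5 Analysis With Smoothness

In this section $\lambda_k=\lambda\in[1,2]$ is constant and $1\le\kappa<\infty$.

### 5.1 Nonincreasing Step Sizes

**Theorem 2.** *For constant $\lambda\in[1,2]$,*
$$\mathcal E^\downarrow_\kappa\asymp\frac1{1+N\left(2-\lambda+\min\{1,N/\kappa\}\right)}.$$

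With nonincreasing step sizes, the Cayley iteration thus needs order $\sqrt\kappa$ samples to begin reducing its worst-case error. It needs order $\kappa$ samples to catch up with SPI. This is also how long the step size $1/(\mu k)$ takes to become stable for gradient descent.

### 5.2 Random Step Sizes

**Theorem 3.** *For constant $\lambda\in[1,2]$,*
$$\mathcal E_\kappa\asymp\frac1{1+N\left(2-\lambda+1/\log(2+\kappa/N)\right)}.$$
*The upper bound is attained by the last iterate with independent random step sizes.*

Take $\lambda=2$ and $\kappa=N^2$. Every nonincreasing schedule then has worst-case error bounded below by a constant. A random schedule attains order $\log N/N$, and no schedule attains the order $1/N$ of SPI.

### 5.3 Proof Outline and Remarks

The Cayley operator of $\frac K2\operatorname{dist}(\cdot,S)^2$ is a relaxed projection onto $S$, with relaxation $2\alpha K/(1+\alpha K)$. This is close to $0$ or $2$ unless $\alpha$ is comparable to $1/K$. Each step is thus useful at only one scale of $K$. There are about $\log(\kappa/N)$ relevant scales, so some scale receives few useful steps. This gives the lower bound of Theorem 3.

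A nonincreasing schedule must take its very small steps last. By then it is too late to correct a second, weakly curved coordinate. This gives the lower bound of Theorem 2.

For the upper bound of Theorem 3, we spread the step size almost uniformly on a logarithmic scale. Cycling through scales goes back to alternating direction methods for linear equations [PR55], and random step sizes have been used to accelerate gradient descent [AP24]. Our argument for general convex functions is that the dissipation of a Cayley step, integrated against $d\alpha/\alpha$, dominates a multiple of the Moreau envelope.

## 6 Conclusion and Further Directions

On the class studied here, no relaxation improves the worst-case order of SPI. The Cayley operator shares SPI's stability, but its accuracy depends on the smoothness constant, which SPI's does not.

We have not determined whether a deterministic schedule attains the bound of Theorem 3. Our lower bounds also leave out step sizes and weights that react to the samples. A method that detects a long reflection and damps it is a natural candidate for avoiding them.

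# Appendices

## A Normalization and notation

Replacing $f(x)$ by $(\mu/\sigma^2)f(\sigma x/\mu)$ and $\alpha$ by $\mu\alpha$, we assume $\mu=\sigma=1$. In the upper bounds we take $x^\star=0$ and write $e_k=\mathbf E\|x_k\|^2$, so that $e_0\le1$.

We use the following standard facts [BC11]. Both $T_{\alpha h}$ and $I-T_{\alpha h}$ are nonexpansive. If $h\ge0$ is convex with a $\kappa$-Lipschitz gradient and $h(0)=0$, then
$$\|\nabla h(y)\|^2\le\kappa\langle\nabla h(y),y\rangle,\qquad\|\nabla h(y)\|^2\le2\kappa h(y).\tag{4}$$

*Rescaling by $r$* means replacing $f(x)$ by $r^2f(x/r)$ and $x_0$ by $rx_0$. It multiplies the iterates, $x^\star$, and $\zeta$ by $r$. It changes neither $M$ nor the smoothness constant.

## B Auxiliary results

**Lemma 1.** *If $0\preceq M\preceq2I$ and $a\ge0$, then for all $x,y$,*
$$a\,y^TMy+\|x-y\|^2\ge\frac{a}{1+2a}\,x^TMx.$$

*Proof.* The minimum over $y$ of the left side is $a\,x^TM(I+aM)^{-1}x$. ∎

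**Lemma 2.** *Let $C\ge1$ and $v_0=1$. Define*
$$t_k=\frac{v_{k-1}}{2C},\qquad v_k=v_{k-1}-\frac{b_kv_{k-1}^2}{4C},$$
*where $b_k\in[0,1]$ may depend on $t_k$. If $e_0\le1$ and $e_k\le(1-b_kt_k)e_{k-1}+Cb_kt_k^2$, then*
$$e_k\le v_k,\qquad \frac{v_{k-1}}2\le v_k\le v_{k-1},\qquad\frac1{v_k}\ge\frac1{v_{k-1}}+\frac{b_k}{4C}.$$

*Proof.* The first claim follows by induction, since $(1-b_kt_k)v_{k-1}+Cb_kt_k^2=v_k$. The others follow from $v_{k-1}\le1$ and $1/(1-a)\ge1+a$ for $0\le a<1$. ∎

**Lemma 3.** *For every $\kappa\ge1$ and all relaxations, $\mathcal E_\kappa\ge1/(N+1)$.*

*Proof.* Take $x_0=0$ and $f_k(x)=\frac12(x-g_k)^2$, with $g_k$ normal of mean $1$ and variance $1$. Given the schedule, $\hat x=\sum_ka_kg_k$ for fixed numbers $a_k$. With $S=\sum_ka_k$, the error is
$$(1-S)^2+\sum_ka_k^2\ge(1-S)^2+\frac{S^2}N\ge\frac1{N+1}.\qquad∎$$

## C The hard problem

Let $0<p\le1/8$ and $K\ge1/p$. Write $z=(s,u)\in\mathbf R^2$, and start at $z_0=0$. The random function has three types.

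| Type | Function | Probability |
|---|---|---|
| Box | $\frac K2\operatorname{dist}(z,[-1,1]^2)^2$ | $q=\frac12-p$ |
| Line | $\frac K2(s-1)^2$ | $p$ |
| Quadratic | $\frac12z^THz$ | $\frac12$ |

Here the distance is Euclidean, and
$$H=\begin{bmatrix}3&-1\\-1&3\end{bmatrix}$$
has eigenvalues $2$ and $4$.

**Lemma 4** (From displacement to error). *After rescaling by $\sqrt p/2$, this problem belongs to $\mathcal P_K$. If the output before rescaling satisfies $\mathbf E|\hat u|\le1/14$, then the mean squared error after rescaling is at least $p/784$.*

*Proof.* Take $M=2I$ for the quadratic and $M=0$ otherwise, so that $\mathbf EM=I$. All three gradients are $K$-Lipschitz, since $K\ge8$. The mean gradient vanishes at the point
$$s^\star=\frac{pK}{pK+4/3}\in\left[\tfrac37,1\right),\qquad u^\star=\frac{s^\star}3\ge\frac17,$$
which lies in the box. The three gradients there are $0$, $(-4s^\star/(3p),0)$, and $(8s^\star/3,0)$. Their second moment is at most $16/(9p)+32/9\le4/p$, and also $\|z^\star\|^2\le4/p$. This proves the first claim.

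The error after rescaling is at least $(p/4)(1/7-1/14)^2=p/784$. ∎

For a given schedule, define
$$\nu_k=\frac{\lambda_k\alpha_kK}{1+\alpha_kK},\qquad d_k=\min\{\nu_k,2-\nu_k\}\in[0,1],\qquad D_k=\sum_{i\le k}d_i .$$
The *level* $\ell(z)$ is the least integer $j\ge0$ with $\|z\|_\infty\le2j+1$.

**Lemma 5** (The iterates stay near the start). *For any deterministic step sizes and every $k$,*
$$\mathbf E\,\ell(z_k)\le4p,\qquad\mathbf E\|z_k\|_\infty\le6p(4+D_k).$$

*Proof.* We drop the index $k$ when discussing a single step.

*The three maps.* A box or line step is
$$z^+=z+\nu(Pz-z),$$
where $P$ is the projection onto $[-1,1]^2$ or onto $\{s=1\}$. A quadratic step is $z^+=\Phi z$, where $\Phi=I-\lambda\alpha H(I+\alpha H)^{-1}$. The eigenvalues of $\Phi$ are $1-\tau_2$ and $1-\tau_4$, with $\tau_j=\lambda\alpha j/(1+\alpha j)$. Since $2-\tau_j=2-\lambda+\lambda/(1+\alpha j)$, we have
$$\tau_2\le\tau_4\le2\tau_2,\qquad 0\le2-\tau_4\le2-\tau_2\le2(2-\tau_4).$$
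The matrices $\Phi$ and $\Phi\pm I$ are symmetric with equal diagonal entries. For such $2\times2$ matrices, the $\ell_\infty$ operator norm equals the spectral norm. Hence, with $c=\min\{\tau_2,2-\tau_4\}\in[0,1]$,
$$\|\Phi\|_\infty=1-c,\qquad\min_\pm\|\Phi\pm I\|_\infty\le2c,\qquad\|\Phi-I\|_\infty\le8\alpha.\tag{5}$$

*The level.* A quadratic step never raises the level. If $\nu<1$, neither does any other step, because each coordinate stays fixed or moves toward a point of $[-1,1]$ without passing it.

Suppose $\nu\ge1$. A line step has $|s^+|\le|s|+2$, so it raises the level by at most one. A box step sends a coordinate $s$ with $|s|>1$ to
$$\operatorname{sign}(s)\bigl(1-(\nu-1)(|s|-1)\bigr),$$
whose absolute value is at most $\max\{1,|s|-2\}$. It therefore lowers a positive level by at least one, and it preserves level zero.

Let $\rho=p/q$. We claim that $\mathbf P(\ell(z_k)\ge j)\le\rho^j$ for all $j\ge0$. This holds at $k=0$ and is preserved when $\nu<1$. When $\nu\ge1$ and $j\ge1$, the induction hypothesis gives
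$$\mathbf P(\ell(z^+)\ge j)\le p\rho^{j-1}+\tfrac12\rho^j+q\rho^{j+1}=\rho^j .$$
Summing over $j\ge1$ gives $\mathbf E\,\ell(z_k)\le p/(q-p)\le4p$.

*The distance to the lattice.* Let $V(z)$ be the $\ell_\infty$ distance from $z$ to $(2\mathbf Z)^2$. A nearest lattice point $m$ can be chosen with $\|m\|_\infty\le2\ell(z)$. In particular,
$$\|z\|_\infty\le V(z)+2\ell(z).\tag{6}$$
For both projections, $2P-I$ either fixes a coordinate or reflects it in $1$ or $-1$. So $2P-I$ preserves $V$. The point $z^+$ lies within $d\,\|Pz-z\|_\infty$ of either $z$ or $2Pz-z$. Consequently,
$$V(z^+)\le V(z)+2d\,\ell(z)\quad\text{(box)},\qquad V(z^+)\le V(z)+d\,(2\ell(z)+2)\quad\text{(line)}.$$
For a quadratic step, both $m$ and $-m$ are lattice points, so (5) gives
$$V(\Phi z)\le\|\Phi(z-m)\|_\infty+\min_\pm\|(\Phi\pm I)m\|_\infty\le(1-c)V(z)+4c\,\ell(z).$$
The type of the $k$th function is independent of $z_{k-1}$. Averaging the three bounds and using $\mathbf E\,\ell\le4p$ yields
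$$\mathbf EV(z_k)\le\left(1-\frac{c_k}2\right)\mathbf EV(z_{k-1})+\frac{c_k}2\cdot16p+6pd_k .$$
By induction, $\mathbf EV(z_k)\le16p+6pD_k$. Together with (6), this proves the lemma. ∎

Conditioning on the schedule, we obtain for every schedule, random or not,
$$\mathbf E|\hat u|\le6p(4+\mathbf ED_N).\tag{7}$$

## D Main results

### D.1 Proof of Theorem 1

*Upper bound.* Let $b=\lambda(2-\lambda)$ and $\alpha=(2-\lambda)t$, with $0<t\le1/8$. If $b=0$, the iterate does not move. Otherwise $\lambda\alpha=bt$, and
$$2bt\langle\zeta,x-y\rangle\le\tfrac b2\|x-y\|^2+2bt^2\|\zeta\|^2 .$$
By (2), (3), and Lemma 1 with $a=4t$,
$$\mathbf E\|x^+\|^2\le\|x\|^2-\tfrac b2\,\mathbf E\left[4t\,y^TMy+\|x-y\|^2\right]+2bt^2\le(1-bt)\|x\|^2+2bt^2 .$$
Choose $t_k$ as in Lemma 2 with $C=4$. Then $t_k\le1/8$ and
$$e_N\le\frac1{1+B/16}.\tag{8}$$
When $\lambda_k$ is constant, these step sizes are nonincreasing.

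*Lower bound.* Fix a schedule and let $p=1/(84(5+B))$. If $\alpha_k=0$, then $d_k=0$. Otherwise, as $K\to\infty$,
$$d_k\to\min\{\lambda_k,2-\lambda_k\}\le\lambda_k(2-\lambda_k).$$
By dominated convergence, some finite $K\ge1/p$ has $\mathbf ED_N\le B+1$. Then (7) gives $\mathbf E|\hat u|\le1/14$, and Lemma 4 gives error at least $p/784\asymp1/(1+B)$. ∎

### D.2 Proof of Proposition 1

Use Example 1 with $x_0=0$ and $p=1/(20(1+B))$. The subgradients $1$ and $-(1-p)/p$ at $x^\star=1$ have mean zero and second moment at most $1/p$. After rescaling by $\sqrt p$, the problem belongs to $\mathcal P_\infty$.

Condition on the schedule, and ignore steps with $\alpha=0$. Define $\ell$ and $V$ on $\mathbf R$ as in Appendix C. Put
$$d=\min\{\lambda,2-\lambda\},\qquad c=\frac{\lambda\alpha}{1+\alpha}\le1 .$$
The second function acts as a line step with $\nu=\lambda$. The first acts as a box step with $\nu=\lambda$ if $|x|>1+\alpha$, and as $x\mapsto(1-c)x$ otherwise. In the latter case, $\lambda\ge1$ implies $|x^+|\le1$.

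Thus no step raises the level when $\lambda<1$, and the first function lowers every positive level when $\lambda\ge1$. The induction in Lemma 5, with $\rho=p/(1-p)$, gives $\mathbf E\,\ell\le2p$.

For the first function,
$$V(x^+)\le(1-c)V(x)+3c\,\ell(x)+2d\,\ell(x).$$
To see this, consider three cases.

- If $|x|\le1$, then $V(x^+)=(1-c)V(x)$.
- If $1<|x|\le1+\alpha$, the step has length at most $2c$, and $V(x)\le1=\ell(x)$.
- If $|x|>1+\alpha$, the box estimate applies, and $V(x)\le\ell(x)$.

Combining this with the line estimate gives
$$\mathbf EV(x_k)\le\bigl(1-(1-p)c_k\bigr)\mathbf EV(x_{k-1})+(1-p)c_k\cdot6p+6pd_k .$$
So $\mathbf EV(x_k)\le6p(1+B)$, and (6) gives $\mathbf E|x_k|\le10p(1+B)=1/2$. Hence $\mathbf E|\hat x|\le1/2$, and the error after rescaling is at least $p/4$. ∎

### D.3 Proof of Theorem 2

Write $R=2T_{\alpha f}-I$. Identity (3) with $\lambda=2$ reads
$$\|Rx\|^2=\|x\|^2-4\langle w,y\rangle-4\alpha\langle\zeta,x\rangle+4\alpha\langle\zeta,w\rangle+4\alpha^2\|\zeta\|^2.\tag{9}$$
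For $\lambda\in[1,2]$, convexity gives
$$\|x^+\|^2\le\left(1-\tfrac\lambda2\right)\|x\|^2+\tfrac\lambda2\|Rx\|^2.\tag{10}$$

*Upper bound.* Let $0<\alpha\le1/(2\sqrt\kappa)$. By (2), (4), and Young's inequality,
$$4\langle w,y\rangle\ge2\alpha y^TMy+\frac{2\|w\|^2}{\alpha\kappa},\qquad4\alpha\langle\zeta,w\rangle\le\frac{\|w\|^2}{\alpha\kappa}+4\alpha^3\kappa\|\zeta\|^2 .$$
Since $1/(\alpha\kappa)\ge4\alpha$, $M\preceq2I$, and $y+w=x-\alpha\zeta$,
$$2\alpha y^TMy+\frac{\|w\|^2}{\alpha\kappa}\ge\alpha(x-\alpha\zeta)^TM(x-\alpha\zeta)\ge\frac\alpha2x^TMx-2\alpha^3\|\zeta\|^2 .$$
Substituting into (9) and (10) gives
$$e_k\le\left(1-\frac{\alpha_k}4\right)e_{k-1}+5\alpha_k^2+4\kappa\alpha_k^3 .$$
Take $\alpha_k=12/j$, where $j=k+24\sqrt\kappa$. Since $j^3(1-3/j)\le(j-1)^3$,
$$j^3e_k\le(j-1)^3e_{k-1}+720j+6912\kappa .$$
Summing over $k$ yields
$$e_N\le\frac{720}N+\frac{7488\kappa}{N^2}.$$
The better of this schedule and the one in (8), for which $B\ge N(2-\lambda)$, gives the claimed upper bound.

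*Lower bound.* If $\kappa<1000N$, Lemma 3 suffices. Otherwise use the hard problem with
$$K=\kappa,\qquad\bar D=N(2-\lambda)+\frac{448N^2}\kappa,\qquad p=\frac1{168(4+\bar D)} .$$
These parameters are admissible, because $1/p\le168(4+1.448N)\le1000N\le K$.

Condition on the schedule. Since the step sizes are nonincreasing, those exceeding $1/(224N)$ are the first $m$, for some $m\ge0$. For these steps,
$$d_k\le2-\nu_k\le2-\lambda+\frac2{\alpha_k\kappa},$$
so $D_m\le\bar D$. Lemma 5 gives $\mathbf E|u_k|\le1/28$ for $k\le m$.

Now let $k>m$. Box and line steps never increase $|u|$. By (5), a quadratic step increases it by at most $8\alpha_k(2\ell(z_{k-1})+1)$. Therefore
$$\mathbf E|u_k|\le\mathbf E|u_{k-1}|+4\alpha_k(8p+1)\le\mathbf E|u_{k-1}|+\frac1{28N}.$$
It follows that $\mathbf E|u_k|\le1/14$ for every $k$, and so $\mathbf E|\hat u|\le1/14$. Lemma 4 gives error at least $p/784\asymp1/(1+\bar D)$. ∎

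### D.4 Proof of Theorem 3

Put $\Lambda=\log(2+\kappa/N)$.

*Lower bound.* If $\kappa<10^6N$, Lemma 3 suffices. Otherwise $\log(\kappa/(420N))\ge\Lambda/2$. For every $K$,
$$d_k\le2-\lambda+\phi(\alpha_kK),\qquad\text{where }\ \phi(a)=\frac{2\min\{a,1\}}{1+a}.$$
Moreover,
$$\int_0^\infty\phi(a)\,\frac{da}a=4\log2<3 .$$
Fix a schedule, and average over $K\in[420N,\kappa]$ with density proportional to $1/K$. Some $K$ in this interval satisfies
$$\mathbf ED_N\le N(2-\lambda)+\frac{6N}\Lambda .$$
For this $K$, take $p=1/(84(4+\mathbf ED_N))$. Since $D_N\le N$, we have $1/p\le420N\le K$. Now (7) and Lemma 4 give the lower bound.

*Upper bound, one step.* Fix $x$ and $f$, and let $h$ be as in Section 3.1. Define
$$y_\alpha=T_{\alpha h}x,\qquad w_\alpha=x-y_\alpha=\alpha\nabla h(y_\alpha),\qquad\Psi(\alpha)=\min_v\left\{\alpha h(v)+\tfrac12\|x-v\|^2\right\}.$$
As a minimum of nondecreasing affine functions, $\Psi$ is concave and nondecreasing. It satisfies $0\le\Psi(\alpha)\le\alpha h(x)$. By the envelope theorem, $\Psi'(\alpha)=h(y_\alpha)$.

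The actual proximal point is $y=T_{\alpha h}(x-\alpha\zeta)$. By nonexpansiveness, $\|y-y_\alpha\|$ and $\|w-w_\alpha\|$ are both at most $\alpha\|\zeta\|$. Convexity gives
$$\langle w,y\rangle\ge\alpha h(y)\ge\alpha h(y_\alpha)+\langle w_\alpha,y-y_\alpha\rangle\ge\alpha\Psi'(\alpha)-\alpha\|\zeta\|\,\|w_\alpha\| .$$
For $\alpha\le t$ we also have $\|w_\alpha\|^2\le2\Psi(t)$. So (9) implies
$$\|Rx\|^2\le\|x\|^2-4\alpha\Psi'(\alpha)-4\alpha\langle\zeta,x\rangle+8\alpha\|\zeta\|\sqrt{2\Psi(t)}+8\alpha^2\|\zeta\|^2.\tag{11}$$

*Averaging over the step size.* Let $0<t\le1/2$, and put
$$a=\frac t{1+\kappa t},\qquad Z=\log(2+\kappa t).$$
Draw $\alpha$, independently of everything else, with density $1/(Z(\alpha+a))$ on $(0,t)$. Then $\mathbf E\alpha\le t/Z$ and $\mathbf E\alpha^2\le t^2/(2Z)$.

By (4) and $a\kappa\le1$,
$$\Psi(a)=a\,h(y_a)+\tfrac{a^2}2\|\nabla h(y_a)\|^2\le2a\Psi'(a).$$
Since $\Psi'$ is nonincreasing, splitting the integral at $a$ gives
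$$\int_0^t\frac{\alpha\Psi'(\alpha)}{\alpha+a}\,d\alpha\ge\frac a4\Psi'(a)+\frac12\bigl(\Psi(t)-\Psi(a)\bigr)\ge\frac{\Psi(t)}8 .$$
Take expectations in (11), and use $8t\|\zeta\|\sqrt{2\Psi(t)}\le\Psi(t)/4+128t^2\|\zeta\|^2$. This gives
$$\mathbf E\|Rx\|^2\le\|x\|^2-\frac{\mathbf E\Psi(t)}{4Z}+\frac{132t^2}Z .$$
By (2) and Lemma 1, $\mathbf E\Psi(t)\ge t\|x\|^2/4$. Using the value $t_k$ at step $k$, we conclude from (10) that
$$e_k\le\left(1-\frac{t_k}{32Z_k}\right)e_{k-1}+\frac{132t_k^2}{Z_k},\qquad Z_k=\log(2+\kappa t_k).$$

*Solving the recursion.* Apply Lemma 2 with $b_k=1/(32Z_k)$ and $C=4224$, and put $\xi_k=1/v_k$. For an absolute constant $c_0>0$,
$$e_N\le\frac1{\xi_N},\qquad\xi_k\le2\xi_{k-1},\qquad\xi_k-\xi_{k-1}\ge\frac{c_0}{\log(2+\kappa/\xi_{k-1})}.$$
Each interval $[\xi_{k-1},\xi_k]$ therefore contributes at least $c_0$ to the integral in
$$c_0N\le\int_0^{\xi_N}\log\left(2+\frac{2\kappa}\xi\right)d\xi\le\xi_N\left(1+\log\left(2+\frac{2\kappa}{\xi_N}\right)\right).$$
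Let $\eta=\xi_N/N$. If $\eta<1$, it follows that
$$c_0\le\eta\Lambda+\eta\bigl(1+\log(2/\eta)\bigr).$$
The last term tends to zero with $\eta$, so either $\eta\gtrsim1/\Lambda$ or $\eta\gtrsim1$. Since $\Lambda\ge\log2$, we have $\eta\gtrsim1/\Lambda$ in both cases, and also when $\eta\ge1$. Hence $e_N\lesssim\Lambda/N$.

The better of this schedule and the one in (8) gives the claimed upper bound. ∎

## References

[AD19] H. Asi and J. C. Duchi. Stochastic (approximate) proximal point methods: Convergence, optimality, and adaptivity. *SIAM Journal on Optimization*, 29(3), 2019.

[AP24] J. M. Altschuler and P. A. Parrilo. Acceleration by random stepsizes: Hedging, equalization, and the arcsine stepsize schedule. Preprint, 2024.

[BC11] H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, 2011.

[CKPG25] D. Cortild, L. Ketels, J. Peypouquet, and G. Garrigos. Bias-optimal bounds for stochastic gradient descent. arXiv:2505.17965, 2025.

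[CSV14] R. Cominetti, J. A. Soto, and J. Vaisman. On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis. *Israel Journal of Mathematics*, 199, 2014.

[EB92] J. Eckstein and D. P. Bertsekas. On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators. *Mathematical Programming*, 55, 1992.

[KJ22] A. Khaled and C. Jin. Faster federated optimization under second-order similarity. arXiv:2209.02257, 2022.

[PR55] D. W. Peaceman and H. H. Rachford. The numerical solution of parabolic and elliptic differential equations. *Journal of the Society for Industrial and Applied Mathematics*, 3(1), 1955.

[RB] E. K. Ryu and S. Boyd. Stochastic proximal iteration: A non-asymptotic improvement upon stochastic gradient descent. Manuscript.

[RSD24] P. Richtárik, A. Sadiev, and Y. Demidovich. A unified theory of stochastic proximal point methods without smoothness. arXiv:2405.15941, 2024.

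[Ste21] S. Steinerberger. Surrounding the solution of a linear system of equations from all sides. *Quarterly of Applied Mathematics*, 79, 2021.

[TCS26] R. Tamizholi, S. Chandak, and R. Singh. Optimal last-iterate bounds for nonexpansive stochastic approximation. arXiv:2611.13846, 2026.
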